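# Learning the Exact Topology of Consensus Networks with a Few Random Links under Arbitrarily Correlated Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— This article shows how to learn the exact topology of a consensus network from passive measurements when the noise is arbitrarily correlated across agents and over time. Such noise can erase true links and fabricate false ones, and it can hide the whole graph if it is allowed to depend on all of it. We prove that this obstruction disappears once every agent has four random links on which the noise does not depend. The rest of the bounded degree graph is arbitrary, the noise may be tailored to it, and the observer is not told which links are random. The noise needs only bounded strength at each agent and a small Gaussian floor. It may be nonstationary and may contain an adversarial signal. A polynomial time algorithm recovers every link of an $n$ agent network from $O(\log n)$ consecutive samples, and this order is optimal. No genericity of the weights, incoherence or spectral gap is required. The method rests on the fact that a Wiener filter coefficient produced by the noise is echoed, one lag later, across the random links.

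## I. INTRODUCTION

In a consensus network each agent repeatedly averages its state with the states of its neighbors. An observer who records the states would like to know who listens to whom. The question arises in monitoring and fault detection, and in the design of networks whose topology is meant to remain private [1], [2].

Talukdar, Deka, Attree, Materassi and Salapaka [1] answered it for noise with unknown temporal correlation, apart from exceptional parameter values. They compute multivariate Wiener filters, following [3], and remove spurious links by a phase test. The method was extended to general nodal dynamics in [4]. Guarantees with logarithmically many samples are known for white noise [5] and for colored noise [6]. All of these works assume that the noises of different agents are uncorrelated. A passive observer cannot enforce this, and it fails under shared interference, hidden common causes or deliberate masking.

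Existing relaxations prescribe the form of the correlation. It is generated by a few latent factors in [7]. It is affine, and is removed by a sparse plus low rank decomposition, in [8]. In [9] the noise is white in time and its cross covariances are nearly equal. In [10] there are no more hidden components than observed ones. Other results identify individual coefficients when the graph is known [11]. These restrictions exclude a simple disturbance, namely the output of a second, hidden network of the same size whose links imitate those of the first and cancel some of them.

Here the form of the correlation is left unrestricted. We start from any bounded degree graph and any noise, which may be designed with full knowledge of that graph. Each agent then receives four random links. The principal result, Theorem 6.1, is that with probability $1-O(n^{-1/2})$ the *entire* graph, including every link that the noise was designed to hide, is recovered from $O(\log n)$ samples. This holds simultaneously for all weights bounded away from zero. To our knowledge it is the first finite sample guarantee of exact topology recovery with no structural model of the spatial or temporal correlation of the noise. Random long range links are a standard means of accelerating consensus [12]. Our result shows that they also expose the network.

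The algorithm has two stages. The first estimates a causal Wiener filter, in which true links and noise correlations are superposed. The second separates them. Suppose the noise of agent $b$ helps to predict the noise of agent $j$. To use this, the predictor must reconstruct the noise of $b$ from the states, so it must subtract the earlier states of *all* the neighbors of $b$. The noise cannot cancel this echo at a neighbor that it did not foresee. The echoes both locate and measure the contribution of the noise.

Several ideas have precedents. Perturbing a worst case instance at random is the method of smoothed analysis [13]. Lag restrictions were used to separate dynamics from serially correlated errors in [14], and distant nodes of a *known* graph serve as instruments in [15]. Confounding in general position is studied in [16]. Our first stage uses the energy increment argument of regularity lemmas [17].

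Sections II and III fix the notation and the model. Section IV analyzes the first stage, and Section V analyzes the second and states the algorithm. Section VI contains the main theorem and three converse results. Section VII concludes.

## II. PRELIMINARIES

All graphs are simple and undirected, with node set $\mathcal V=\{1,\dots,n\}$.

*Definition 1 (Neighbors):* The set of neighbors of $j$ in $\mathcal G$ is $\mathcal N_j$, and $\mathcal N[j]:=\mathcal N_j\cup\{j\}$.

*Definition 2 (Spread Graph):* A random graph $\mathcal M$ is *$K$-spread* if its minimum degree is at least four and, for every set $\mathcal E'$ of at most eight pairs of nodes,
$$\mathbb P(\mathcal E'\subseteq\mathcal M)\le (K/n)^{|\mathcal E'|}.\tag{1}$$
The neighbors of a node in $\mathcal M$ are its *partners*. We write $\mathcal M(S)$ for the set of partners of the nodes in $S$.

The uniformly random 4-regular graph is $K$-spread for an absolute constant $K$. Indeed, in the pairing model $m$ given pairs are edges with probability at most $(16/(4n-2m))^m$, and the pairing is simple with probability bounded away from zero [18]. A second example is any graph of girth greater than eight, with degrees between $4$ and $d$, whose nodes are labeled at random. A given forest with $m\le8$ edges then appears with probability at most $(4d/n)^m$ for large $n$.

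*Definition 3 (Signals and Filters):* A signal is a real sequence $y(0),\dots,y(T)$, extended by zero to negative times, with $\|y\|^2:=\frac1T\sum_{k=0}^T y(k)^2$. The delay $(qy)(k):=y(k-1)$ satisfies $\|qy\|\le\|y\|$. A filter is a series $F=\sum_{l\ge0}F_lq^l$ with matrix coefficients. We put $|F|_1:=\sum_l\|F_l\|_\infty$, where $\|\cdot\|_\infty$ is the largest absolute row sum. For a row filter $f$, $|f|_2$ is the Euclidean norm of all its coefficients.

The norm $|\cdot|_1$ is submultiplicative. For a vector $Y$ of signals $y_b$ we have $\|fY\|\le|f|_1\max_b\|y_b\|$.

## III. CONSENSUS DYNAMICS

The agents interact over a graph $\mathcal G$ according to
$$X(k+1)=AX(k)+P(k),\qquad k=0,\dots,T-1,\tag{2}$$
where $X=[x_1,\dots,x_n]^T$ is observed and $P=[p_1,\dots,p_n]^T$ is not. Fix $0<\alpha\le1/2$ and $0<\sigma\le\mu$.

The matrix $A=[a_{ji}]$ is **admissible** for $\mathcal G$ if $a_{ji}\ge\alpha$ for $i\in\mathcal N[j]$, all its other entries vanish, and its row sums are at most one. It need not be symmetric. Stochastic matrices are included, so $X$ need not be stationary. Admissibility implies that $|\mathcal N[j]|\le1/\alpha$ and that column sums are at most $1/\alpha$. The initial state is arbitrary subject to $|x_j(0)|\le\mu\sqrt{\log n}$.

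The noise is **$(\sigma,\mu)$-regular** if the array $(p_j(k))_{j,k}$ is a Gaussian vector in $\mathbb R^{nT}$ such that

- its covariance matrix is at least $\sigma^2I$;
- for each single agent $j$, the covariance matrix of $(p_j(k))_k$ is at most $\mu^2I$, and $\frac1T\sum_k(\mathbb E p_j(k))^2\le\mu^2$.

*Remark 1:* A zero mean stationary Gaussian noise is regular if its power spectral density matrix satisfies $\Phi_P\succeq\sigma^2I$ and has diagonal entries at most $\mu^2$. The off-diagonal entries are otherwise free, and $\|\Phi_P\|_2$ may be of order $n$.

*Remark 2:* Only the noise floor has to be Gaussian. Let $P=Z+W$, where $W$ has independent $N(0,\sigma^2)$ entries. Let $Z$ be *any* deterministic or random array with $\frac1T\sum_k z_j(k)^2\le\mu^2$ for all $j$, independent of $W$ and the random links jointly. Conditionally on $Z$ the noise is regular, so Theorem 6.1 applies to it.

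Put $Y:=(I-qA)X$. Then $Y(0)=X(0)$ and $Y(k)=P(k-1)$ for $k\ge1$. Let $Y^\circ:=qP$, which differs from $Y$ only at time zero. For a row filter $f$ define the quadratic form
$$Q(f):=\mathbb E\|fY^\circ\|^2 .$$
It depends only on the law of the noise. We have $\mathbb E\|y_b^\circ\|^2\le2\mu^2$. For $k>\deg f$, the variance of $(fY^\circ)(k)$ is at least $\sigma^2|f|_2^2$. Hence
$$Q(f)\ge\tfrac12\sigma^2|f|_2^2\qquad\text{if }\deg f\le T/2.\tag{3}$$

Constants in $O(\cdot)$ never depend on $n$, $T$, the graph, the weights or the particular regular noise.

## IV. CAUSAL WIENER FILTERING AT MANY SCALES

For stationary noise with prediction error filter $C$, the prediction error filter of $X$ is formally $C(I-qA)$. The factor $C$ does not depend on the network. However, $C$ may be dense, with arbitrarily long memory, and for nonstationary noise it need not exist. Sparse regression on $X$ does not preserve the factorization, because sparsity in terms of $X$ depends on $A$. We restore the factorization by averaging over widely separated scales.

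For an agent $j$ and an integer $L\ge1$, define the compact convex set of row filters
$$\mathcal K_j(L):=\{(1-q)^4g:\ g_0=e_j^T,\ \deg g\le L,\ |g|_1\le L\}.$$
The differencing suppresses the slow modes of $A$. Fix an integer $\nu$, and put $L_1=1$ and $L_{s+1}=2\nu^2L_s^3$. Choose
$$r_j^s\in\arg\min_{r\in\mathcal K_j(L_s)}\|rX\|,\tag{4}$$
and let $R$ be the $n\times n$ filter whose $j$th row is $\frac1\nu\sum_{s=1}^\nu r_j^s$.

*Theorem 4.1:* For every $\varepsilon>0$ there are $\nu$ and $c_0$, depending only on $\alpha$, $\mu/\sigma$ and $\varepsilon$, with the following property. Let $P$ be regular and $T\ge c_0\log n$. There is a deterministic filter $C$, determined by $\nu$ and the law of $P$, such that:

- $C_0=I$, and every row of $C$ has $|\cdot|_2$ norm at most $\kappa:=32\mu/\sigma$.
- With probability at least $1-1/n$, simultaneously for all graphs, admissible matrices and initial states, every entry of every coefficient of $R-C(I-qA)$ is at most $\varepsilon$ in absolute value.
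- If $p_1,\dots,p_n$ are independent and have zero mean, then $C$ is diagonal.

*Proof:* Rescale so that $\mu=1$. In this proof the constants in $O(\cdot)$ do not depend on $\nu$. Take $c_0$ large enough that (3) applies up to degree $L_{\nu+1}+4$. By Lemma A.1, for large $c_0$ the following hold with probability at least $1-1/n$:
$$\max_b\|y_b\|^2\le3,\qquad \big|\|fY\|^2-Q(f)\big|\le1/\nu\quad\text{for all }j\text{ and }f\in\mathcal K_j(L_{\nu+1}).\tag{5}$$
We work on this event and fix $j$. Write $r^s=r_j^s$ and $\rho_s=\|r^sX\|$ for $s\le\nu+1$. The sets $\mathcal K_j(L_s)$ are nested. Since $X=(I-qA)^{-1}Y$, Lemma A.2 gives $\rho_s\le\rho_1=O(1)$.

Let $h^s$ be the minimizer of $Q$ on $\mathcal K_j(L_{s+1}/2)$, which is unique by (3). Define the $j$th row of $C$ as $h=\frac1\nu\sum_{s=1}^\nu h^s$. Since $Q(h^s)\le Q((1-q)^4e_j^T)\le512$, inequality (3) gives $|h|_2\le\kappa$. For independent zero mean noises, deleting the coordinates $b\ne j$ of a filter preserves feasibility and does not increase $Q$. Thus $C$ is diagonal in that case.

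We now compare the two minimization problems. The filter $h^s(I-qA)$ lies in $\mathcal K_j(L_{s+1})$, so
$$\rho_{s+1}^2\le\|h^sY\|^2\le Q(h^s)+1/\nu.\tag{6}$$

For the other direction put $m=m_s=\nu^2L_s^2$ and
$$f^s:=r^s\sum_{l=0}^{m-1}\Big(1-\frac lm\Big)(qA)^l,\qquad \Omega_m:=\frac1m\sum_{l=1}^m(qA)^l .$$
Then $f^s\in\mathcal K_j(L_sm)=\mathcal K_j(L_{s+1}/2)$, and
$$f^s(I-qA)=r^s-r^s\Omega_m.\tag{7}$$
Write $r^s=(1-q)^4g$. By Lemma A.2 and (5),
$$\|r^s\Omega_mX\|=\big\|g\cdot(1-q)\Omega_m\cdot(1-q)^3(I-qA)^{-1}Y\big\|=O(L_s/\sqrt m)=O(1/\nu).$$
Consequently $\|f^sY\|\le\rho_s+O(1/\nu)$, and
$$Q(f^s)\le\rho_s^2+O(1/\nu).\tag{8}$$

The filter $h^s$ minimizes the quadratic form $Q$ over a convex set containing $f^s$. With (6) and (8), this gives
$$Q(f^s-h^s)\le Q(f^s)-Q(h^s)\le\rho_s^2-\rho_{s+1}^2+O(1/\nu).$$
The sum of the right side over $s\le\nu$ is $O(1)$. Let $f$ be the average of the $f^s$. By (3) and convexity, $|f-h|_2^2=O(1/\nu)$.

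By (7), the $j$th row of $R-C(I-qA)$ is
$$(f-h)(I-qA)+\frac1\nu\sum_{s=1}^\nu r^s\Omega_{m_s}.$$
Each entry of the first term is at most $(1+1/\alpha)|f-h|_2$ in absolute value. Each entry of $r^s\Omega_{m_s}$ is at most $|r^s|_1/m_s\le16/\nu^2$. A large enough $\nu=O(\varepsilon^{-2})$ completes the proof. ∎

*Remark 3:* The filter $C$ need not be close to the true predictor of the noise. What matters is that it is fixed before the random links are drawn.

## V. REMOVING THE CONTRIBUTION OF THE NOISE

Put $D:=-R_1$. Theorem 4.1 gives
$$|D_{jb}-a_{jb}+C_1(j,b)|\le\varepsilon,\tag{9}$$
$$\Big|R_l(j,u)-C_l(j,u)+\sum_cC_{l-1}(j,c)\,a_{cu}\Big|\le\varepsilon,\qquad l=2,3.\tag{10}$$

To see what must be undone, suppose that $P(k)=BP(k-1)+W(k)$ with $W$ white and $\|B\|_2<1$. The exact prediction error filter of $X$ is then
$$(I-qB)(I-qA)=I-q(A+B)+q^2BA.$$
The first lag shows only $A+B$. The matrix $B$ can delete links of $A$ and insert links of its own. Suppose, however, that a node $u$ is adjacent to $b$, that no other node in the support of row $j$ of $B$ lies in $\mathcal N[u]$, and that $B_{bu}=0$. Then the second lag at $(j,u)$ is $B_{jb}a_{bu}$ and the first lag at $(b,u)$ shows $a_{bu}$. Their ratio is $B_{jb}$. The task is to find such a node $u$ without knowing the graph or the noise.

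Fix a target accuracy $0<\delta\le\alpha/4$, and set
$$\varepsilon=\frac{\delta\alpha^4}{32\kappa},\qquad\theta=\frac{2\varepsilon}\alpha,\qquad\eta=\frac{4\varepsilon}{\alpha^2}.\tag{11}$$
The objects in the next two definitions are computed from $R$ alone.

*Definition 4 (Suspects):* Write $c\to w$ if $c\ne w$ and $D_{cw}>\alpha/2$. The nodes $c$ and $w$ are *mutual* if $c\to w$ and $w\to c$. A node $w$ is *loud for $j$* if $\max\{|R_2(j,w)|,|R_3(j,w)|\}>\theta$. A node $c$ is a *hub* if $|D_{wc}|>\alpha/4$ for at least $\sqrt n$ nodes $w$. The set $U_j$ of *suspects* of $j$ consists of $j$, all hubs, and all nodes that are mutual with at least three nodes loud for $j$.

*Definition 5 (Probe):* Let $O_c:=U_c\cup\{w:c\to w\}$. A node $u$ is a *probe* for $(j,b)$ if $b\to u$, $u\notin U_b$, and $u\notin O_c$ for every $c\in U_j\setminus\{b\}$.

We say that the suspects are **complete** if $|C_1(j,c)|\le\eta$ and $|C_2(j,c)|\le\eta$ whenever $c\notin U_j$. The next theorem shows that every probe then gives the right answer, whether or not it is reached by a random link.

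*Theorem 5.1:* Let $A$ be admissible, let the rows of $C$ have norm at most $\kappa$, and let (9) and (10) hold. If the suspects are complete, then every probe $u$ for $(j,b)$ satisfies
$$\Big|D_{jb}-\frac{R_2(j,u)}{D_{bu}}-a_{jb}\Big|\le\delta .$$

*Proof:* If $w\notin U_c$, then (9) gives $|D_{cw}-a_{cw}|\le2\eta<\alpha/2$. Hence $\mathcal N[c]\subseteq O_c$ for every $c$.

Since $u\neq b$ and $u\in O_u$, the definition of a probe forces $u\notin U_j$. Thus $|C_2(j,u)|\le\eta$. If $c\ne b$ and $a_{cu}\ne0$, then $u\in O_c$, so $c\notin U_j$ and $|C_1(j,c)|\le\eta$. By (10),
$$|R_2(j,u)+C_1(j,b)a_{bu}|\le\varepsilon+\eta+\eta/\alpha\le2\eta/\alpha .$$
As $u\notin U_b$, replacing $a_{bu}$ by $D_{bu}$ changes the left side by at most $2\kappa\eta$. Dividing by $D_{bu}>\alpha/2$ gives
$$\Big|\frac{R_2(j,u)}{D_{bu}}+C_1(j,b)\Big|\le\frac{6\kappa\eta}{\alpha^2}=\frac{3\delta}4 .$$
The claim follows from (9), since $\varepsilon\le\delta/4$. ∎

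It remains to show that the suspects are complete and that probes exist where they are needed. Define
$$S_j:=\{j\}\cup\{b:\ |C_l(j,b)|>\varepsilon\text{ for some }l\in\{1,2,3\}\}.$$
Then $|S_j|\le1+\kappa^2/\varepsilon^2=O(1)$. A node may nevertheless belong to $S_j$ for all $j$, and the noise may then cancel even its random links in $D$. This is the reason for treating hubs separately.

*Theorem 5.2:* Fix a graph $\mathcal G_0$ of maximum degree at most $1/\alpha$, and a filter $C$ whose rows have norm at most $\kappa$. Let $\mathcal M$ be $K$-spread. With probability $1-O(n^{-1/2})$, the following hold for every $A$ admissible for $\mathcal G_0\cup\mathcal M$ and every $R$ satisfying (9) and (10):

- the suspects are complete;
- every pair $(j,b)$ with $b\in S_j$ has a probe.

*Proof:* We may assume $\sqrt n\ge2/\alpha$.

*Step 1: Sets that do not depend on $\mathcal M$.* Let $\mathcal F$ be $\mathcal G_0$ together with all pairs $\{i,j\}$ for which $i\in S_j$ and $j\in S_i$. Its degrees are $O(1)$. Let $S_j^1$ and $S_j^2$ be the sets of nodes within $\mathcal F$-distance one and two of $S_j$. Both have size $O(1)$. Put
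$$H:=\{c:\ c\in S_w\text{ for at least }\sqrt n/2\text{ nodes }w\},$$
$$\bar U_j:=S_j^2\cup H,\qquad\Lambda_j:=\bigcup_{c\in\bar U_j}\bar U_c .$$
We have $|H|=O(\sqrt n)$. Each $\bar U_c$ has $O(1)$ elements outside $H$, so $|\Lambda_j|=O(\sqrt n)$. Note that $S_j\subseteq\bar U_j\subseteq\Lambda_j$.

Finally let $I_c:=\{w:|C_1(w,c)|\ge\alpha/3\}$, so that $\sum_c|I_c|=O(n)$. Call $c$ *light* if $|I_c|\le2\sqrt n$.

*Step 2: Three likely events.* For $c\in S_j$, call a partner $w$ of $c$ *spoiled* if

1. $w\in I_c$, or
2. $w\in S_c\cup S_j^1$, or
3. $w\notin S_j^1$ and $w$ is a partner of a node in $S_j\setminus\{c\}$.

We claim that, with probability $1-O(n^{-1/2})$, the following hold for all $j$.

**(E1)** Every light $c\in S_j$ has at most one spoiled partner.

**(E2)** No $c\notin S_j^2$ has three $(\mathcal F\cup\mathcal M)$-neighbors in $S_j^1\cup\mathcal M(S_j)$.

**(E3)** Every $b\in S_j$ has a partner outside $\Lambda_j\cup\mathcal M(\bar U_j\setminus\{b\})$.

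In each case an offending node is witnessed by one or two edges of $\mathcal M$. The *weight* of a family of possible witnesses is the sum of $(K/n)^{\text{number of edges}}$ over the family. By (1) and the union bound, the probability that edge-disjoint witnesses from at most four families all occur is at most the product of the weights.

For (E1), fix $j$ and a light $c\in S_j$. Partners of the first two kinds are witnessed by the edge $cw$. The weights are $O(|I_c|/n)=O(n^{-1/2})$ and $O(1/n)$. A partner of the third kind is witnessed by $cw$ and $wc'$ with $c'\in S_j\setminus\{c\}$, and the weight is $O(n\cdot n^{-2})$. Witnesses of distinct partners are edge-disjoint, because a partner of the third kind lies outside $S_j$. Having two partners of the first kind does not depend on $j$. Thus (E1) fails with probability at most
$$\sum_{c\text{ light}}O(|I_c|^2/n^2)+\sum_j\sum_{c\in S_j}O(n^{-1}\cdot n^{-1/2})=O(n^{-1/2}).$$

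For (E2), fix $j$ and $c\notin S_j^2$, and consider an offending neighbor $w$. If $w\in S_j^1$, then $cw\notin\mathcal F$, so $cw\in\mathcal M$ is a witness. Otherwise $wb\in\mathcal M$ for some $b\in S_j$. If $cw\in\mathcal F$, there are $O(1)$ choices of $w$ and the witness is $wb$. If not, there are at most $n$ choices and the witness is $\{cw,wb\}$. The total weight is $O(1/n)$. Witnesses of distinct nodes $w$ are edge-disjoint, because $w\ne c$ and an edge $wb$ is used only when $w\notin S_j$. Thus (E2) fails with probability $n^2\cdot O(n^{-3})$.

For (E3), fix $j$ and $b\in S_j$. An offending partner $u\in\Lambda_j$ is witnessed by $bu$. An offending partner $u\notin\Lambda_j$ is witnessed by $bu$ and $uc$ with $c\in\bar U_j\setminus\{b\}$. Both families have weight $O(n^{-1/2})$. Witnesses of distinct partners are edge-disjoint, because $\bar U_j\subseteq\Lambda_j$. Failure requires four offending partners. Summing over the $O(n)$ pairs $(j,b)$, we find that (E3) fails with probability $O(n\cdot n^{-2})$. This proves the claim.

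Assume (E1)–(E3) from now on.

*Step 3: The suspects lie in $\bar U_j$.* By (9),
$$|D_{cw}-a_{cw}|\le2\varepsilon\qquad\text{if }w\notin S_c.\tag{12}$$
For such $w$, we have $c\to w$ exactly when $w\in\mathcal N_c$. Hence every mutual pair is an edge of $\mathcal F\cup\mathcal M$. Also by (12), a hub belongs to $S_w$ for at least $\sqrt n-1/\alpha$ nodes $w$, so it lies in $H$.

For $w\notin S_j$ and $l\in\{2,3\}$, inequality (10) gives
$$\Big|R_l(j,w)+\sum_{c\in S_j}C_{l-1}(j,c)a_{cw}\Big|\le2\varepsilon+\varepsilon/\alpha\le\theta.\tag{13}$$
A node that is loud for $j$ therefore lies in $S_j$ or has a neighbor there. In either case it lies in $S_j^1\cup\mathcal M(S_j)$. Now (E2) and (12) give, for all $j$ and $c$,
$$U_j\subseteq\bar U_j,\qquad O_c\subseteq\bar U_c\cup\mathcal M(\{c\}).\tag{14}$$

*Step 4: The suspects are complete.* Suppose $|C_{l-1}(j,c)|>\eta$ for some $l\in\{2,3\}$. Then $c\in S_j$.

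If $c$ is not light, at least $\sqrt n$ nodes $w$ lie in $I_c\setminus\mathcal N[c]$. They satisfy $|D_{wc}|\ge\alpha/3-\varepsilon>\alpha/4$. So $c$ is a hub, and $c\in U_j$.

If $c$ is light, it has three unspoiled partners by (E1). Let $w$ be one of them. Since $w\notin S_c$, we have $c\to w$. Since $w\notin I_c$, we have $D_{wc}\ge2\alpha/3-\varepsilon>\alpha/2$, so $w\to c$. Moreover $w\notin S_j$, and $c$ is the only neighbor of $w$ in $S_j$. Then (13) gives $|R_l(j,w)|>\alpha\eta-\theta=\theta$. Thus $c$ is mutual with three nodes loud for $j$, and $c\in U_j$.

*Step 5: Probes exist.* Let $b\in S_j$, and let $u$ be the partner supplied by (E3). Since $S_b\cup U_b\subseteq\bar U_b\subseteq\Lambda_j$, we have $u\notin U_b$ and, by (12), $b\to u$. If $c\in U_j\setminus\{b\}$, then (14) gives $O_c\subseteq\Lambda_j\cup\mathcal M(\bar U_j\setminus\{b\})$, so $u\notin O_c$. Thus $u$ is a probe. ∎

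*Learning Algorithm*

Algorithm 1 combines the two stages. It solves $\nu n$ convex quadratic programs in $O(n)$ variables each and then performs a polynomial number of comparisons. It is given neither $\mathcal G_0$ nor $\mathcal M$.

**Algorithm 1** Topology Learning with Probes

**Input:** $X(0),\dots,X(T)$; bounds $\alpha$ and $\mu/\sigma$; accuracy $\delta$

**Output:** weights $\hat a_{jb}$ and edge set $\hat{\mathcal E}$

1. Set $\varepsilon$ and $\theta$ by (11), and $\nu$ by Theorem 4.1.
2. Solve (4) for all $j$ and $s\le\nu$. Form $R$ and $D=-R_1$.
3. Compute the sets $U_j$ and $O_j$ for all $j$.
4. For each pair $(j,b)$ that has a probe, choose one, $u$, and set $\hat a_{jb}=D_{jb}-R_2(j,u)/D_{bu}$.
5. For every other pair, set $\hat a_{jb}=D_{jb}$.
6. Return $\hat{\mathcal E}=\{\{j,b\}:j\ne b,\ \hat a_{jb}>\alpha/2\}$.

## VI. RESULTS

We can now state the main guarantee.

*Theorem 6.1:* There is a constant $c_1=c_1(\alpha,\mu/\sigma,K,\delta)$ with the following property. Let $\mathcal G_0$ be any graph of maximum degree at most $1/\alpha$. Let $P$ be any $(\sigma,\mu)$-regular noise, and let $\mathcal M$ be a $K$-spread graph independent of $P$. Suppose $T\ge c_1\log n$. Then, with probability at least $1-c_1/\sqrt n$, simultaneously for every $A$ admissible for $\mathcal G=\mathcal G_0\cup\mathcal M$ and every allowed initial state, Algorithm 1 returns exactly the edge set of $\mathcal G$, and
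$$\max_{j,b}|\hat a_{jb}-a_{jb}|\le\delta .$$

*Proof:* The filter $C$ of Theorem 4.1 does not depend on $\mathcal M$, so Theorem 5.2 applies to it. Work on the intersection of the events of these two theorems. If $(j,b)$ has a probe, the error is at most $\delta$ by Theorem 5.1. Otherwise $b\notin S_j$, and the error is at most $2\varepsilon$ by (12). Since $\delta\le\alpha/4$, thresholding at $\alpha/2$ returns $\mathcal G$. ∎

When the agents' noises are independent, as in [1], the same algorithm needs no random links.

*Theorem 6.2:* Let $P$ be regular, with $p_1,\dots,p_n$ independent and of zero mean, and let $T\ge c_1\log n$. With probability at least $1-1/n$, Algorithm 1 returns the exact edge set for every graph and every admissible $A$.

*Proof:* Here $C$ is diagonal. The suspects are complete because $j\in U_j$. Pairs with a probe are covered by Theorem 5.1, and the other pairs with $b\ne j$ by (9). ∎

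*Remark 4:* For independent stationary noises and exact statistics, recovery by causal prediction is known [3]. Theorem 6.2 is a finite sample statement that allows unit roots and nonstationary noise. It does not exclude the exceptional parameter values of the phase test in [1].

The last theorem shows that the noise must be ignorant of some links, that the requirement of random links cannot be dropped even for two agents, and that the logarithm is necessary.

*Theorem 6.3:* Let $X(0)=0$ and $\alpha\le1/10$.

(a) Let $\Pi=\mathbf 1\mathbf 1^T/n$ and $\gamma>0$. For each symmetric stochastic $A$ with $\|A-\Pi\|_2\le1-\gamma$, there is a $(\gamma,2)$-regular noise such that the law of $X$ is the same for all these matrices.

(b) If two agents have no random links, there are two graphs $\mathcal G_0$ that differ in the link between them, with admissible weights and $(1/4,2)$-regular noises independent of the random links, for which $X$ has the same law.

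(c) Let $\mathcal G_0$ be empty, let $\mathcal M$ be uniformly random and 4-regular, and let the noise be standard white Gaussian. For suitable admissible weights and large $n$, every estimator that uses $T\le\log n$ samples fails with probability at least $1/2$.

*Proof:* Let $W$ be standard white Gaussian noise. If $A=A_1+A_2$ and $A_2A_1=0$, then $I-qA=(I-qA_2)(I-qA_1)$. The noise $P=(I-qA_2)W$ therefore produces
$$X=q(I-qA_1)^{-1}W .$$
If $\|A_2\|_2\le1-\gamma$, the singular values of $I-qA_2$ on $\mathbb R^{nT}$ lie in $[\gamma,2]$, so this noise is $(\gamma,2)$-regular.

(a) Take $A_1=\Pi$.

(b) Let the other $n-2$ agents form a random 4-regular graph, with weights $1/10$. Attach $u$ and $v$ to one common agent with weights $1/4$, and choose the diagonal so that $A$ is symmetric and stochastic. Then $\xi=(e_u-e_v)/\sqrt2$ is an eigenvector with eigenvalue $3/4$. The stochastic matrix $A'=A-\frac14\xi\xi^T$ has the additional link $uv$, of weight $1/8$. Take $A_2=\frac34\xi\xi^T$ for $A$, and $A_2=\frac12\xi\xi^T$ for $A'$. Both choices give the same $A_1$.

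(c) Give every link and every diagonal entry the weight $1/10$, so that $\|A\|_2=1/2$. The relative entropy of the law of $X$ with respect to its law for $A=0$ is
$$\tfrac12\sum_{k<T}\mathbb E\|AX(k)\|_2^2\le\tfrac12nT\sum_{l\ge1}4^{-l}=nT/6 .$$
This bounds the mutual information between $\mathcal M$ and $X$. For large $n$ there are at least $n^n$ labeled 4-regular graphs [18]. By Fano's inequality, the probability of success is at most $(nT/6+\log2)/(n\log n)<1/2$. ∎

*Remark 5:* The sample size is optimal in its dependence on $n$, but the constant obtained here is far too large for practical use. Since $L_{\nu+1}$ grows like $\nu^{3^\nu}$, it is doubly exponential in a polynomial of $1/\alpha$, $\mu/\sigma$ and $1/\delta$. This loss arises only in the first stage. The second stage needs just the polynomial accuracy (11), and it accepts any estimator that satisfies (9) and (10).

## VII. CONCLUSION

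Independence of the agents' noises is not needed for exact passive topology learning. It is enough that each agent has four random links which the noise does not anticipate. The whole network is then recovered in polynomial time from logarithmically many samples. In particular, a masking signal of bounded power that is prepared without knowledge of these links, and without feedback from the states, cannot conceal any link of a large network. We have not determined whether fewer than four random links per agent suffice, or whether the constant in the sample size can be made polynomial.

## APPENDIX: TWO ESTIMATES

*Lemma A.1:* Let $P$ be regular with $\mu=1$, and fix $L$ and $\tau>0$. If $T\ge c_0(L,\tau)\log n$, then with probability at least $1-1/n$,
$$\big|\|fY\|^2-Q(f)\big|\le\tau|f|_1^2$$
for all allowed initial states and all row filters $f$ of degree at most $L$.

*Proof:* A $\lambda$-Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $\operatorname{Var}\varphi\le\lambda^2$ and $\mathbb P(|\varphi-\mathbb E\varphi|>\lambda t)\le2e^{-t^2/2}$ [19].

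Consider $f=q^le_b^T\pm q^{l'}e_{b'}^T$ with $l,l'\le L$. The pair $(p_b,p_{b'})$ has covariance at most $2I$, so $\varphi=\|fY^\circ\|$ is such a function with $\lambda=2/\sqrt T$. The variance bound gives $|\mathbb E\varphi-Q(f)^{1/2}|\le\lambda$. Replacing $Y^\circ$ by $Y$ changes $\varphi$ by at most $2\sqrt{\log n/T}$. Also $Q(f)\le8$.

Take $t=O(\sqrt{\log n})$ and a union bound over these $2n^2(L+1)^2$ filters. With probability at least $1-1/n$, all of them satisfy
$$\big|\|fY\|^2-Q(f)\big|=O\big(\sqrt{\log n/T}\big)\le\tau .$$
By polarization, every entry of the quadratic form $f\mapsto\|fY\|^2-Q(f)$ is at most $\tau$ in absolute value. The claim follows. ∎

*Lemma A.2:* For admissible $A$, with constants depending only on $\alpha$,
$$|(1-q)^3(I-qA)^{-1}|_1=O(1),\qquad|(1-q)\Omega_m|_1=O(m^{-1/2}).$$

*Proof:* We first recall a classical estimate for lazy chains (cf. [20]). Write $A=\alpha I+(1-\alpha)\tilde A$, where $\|\tilde A\|_\infty\le1$. Let $\beta_i$ be the binomial probabilities with parameters $l$ and $1-\alpha$. Then
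$$A^l(I-A)=(1-\alpha)\sum_i(\beta_i-\beta_{i-1})\tilde A^i .$$
The sequence $\beta_i$ is unimodal, so
$$\|A^l(I-A)\|_\infty\le2\max_i\beta_i=O\big((l+1)^{-1/2}\big).$$
Splitting $A^l$ into three nearly equal powers gives $\|A^l(I-A)^3\|_\infty=O((l+1)^{-3/2})$.

For $l\ge3$, the coefficient of $q^l$ in $(1-q)^3(I-qA)^{-1}$ is $A^{l-3}(A-I)^3$. These norms are summable, which proves the first bound. The second follows from
$$(1-q)\Omega_m=\frac1m\Big(qA+\sum_{l=2}^mq^lA^{l-1}(A-I)-q^{m+1}A^m\Big).\qquad∎$$
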